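\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MB}{\mathcal{B}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\Fbil}{\mathcal{F}^{\mathrm{bil}}_{n,\ell,D}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\TGap}{TGap}

\title{Tight last-iterate rates for optimistic gradient\\ from one lemma applied twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

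\begin{abstract}
We give a short proof of the theorem of Golowich, Pattathil and Daskalakis (2020) that the last iterate of the optimistic gradient (OG) algorithm converges at rate $O(1/\sqrt T)$ in smooth monotone games. The proof rests on a symmetry: along a run of OG, the gradients satisfy the same two inequalities as the actions. A three-line form of Popov's energy estimate therefore applies to both. For the actions it shows that the gradients are small on average, and for the gradients it shows that they stay small. We also give a short proof of the matching lower bound for $p$-SCLI algorithms, using the Gauss--Lucas theorem.
\end{abstract}

\section{Introduction}

In \emph{multi-agent online learning}, each of $K$ players repeatedly picks an action, observes the gradient of their own cost, and adjusts. Regret bounds describe the time averages of such play. To describe the actions that are played, one needs a \emph{last-iterate} guarantee.

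Golowich, Pattathil and Daskalakis \cite[Theorem 5]{GPD20} proved such a guarantee for the \emph{optimistic gradient} (OG) algorithm in unconstrained monotone games. Suppose that the gradient operator $F$ of the game is $\ell$-Lipschitz, that its Jacobian is $\Lambda$-Lipschitz, and that the two initial points are within distance $D$ of an equilibrium. Their theorem says that the $T$th action profile satisfies
\begin{equation}\label{eq:gpd}
\|F(z_T)\|\le \frac{60D}{\eta\sqrt T}
\qquad\text{for every step size}\quad
\eta\le\min\Big\{\frac1{150\ell},\frac1{1711D\Lambda}\Big\}.
\end{equation}
Gorbunov, Taylor and Gidel \cite{GTG22} and Cai, Oikonomou and Zheng \cite{COZ22} later found much shorter proofs by computer search, and removed the assumption on the Jacobian. All three proofs combine a classical estimate on the distance to equilibrium, which goes back to Popov \cite{Pop80}, with a separately derived estimate that keeps the gradients from growing (Table~\ref{tab:proofs}). This suggests a question:
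\begin{equation}\tag{$\star$}\label{eq:question}
\textit{Is the classical estimate by itself enough to give the last-iterate rate?}
\end{equation}

\begin{table}[ht]
\centering\small
\caption{Proofs of the $O(1/\sqrt T)$ last-iterate rate for OG. Only the first needs a Lipschitz Jacobian. The papers \cite{GTG22,COZ22} also treat constrained problems, which we do not consider.}
\label{tab:proofs}
\medskip
\begin{tabular}{llp{9.6cm}}
\toprule
Proof & Step size & Estimates derived\\
\midrule
\cite{GPD20} & as in \eqref{eq:gpd} & Distance estimate; backward induction on a sequence of matrices; spectral norm bound; forward induction\\[2pt]
\cite{GTG22} & $\eta\le 1/(3\ell)$ & Decrease of a gradient potential; decrease of a second potential that combines it with the distance, using time-dependent weights\\[2pt]
\cite{COZ22} & $\eta<1/(2\ell)$ & Distance estimate; decrease of a gradient potential; comparison of the two\\[2pt]
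Theorem~\ref{thm:upper} & $\eta<1/(2\ell)$ & One estimate (Lemma~\ref{lem:energy}); comparison of its two instances\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

We show that the answer to \eqref{eq:question} is yes.
\begin{itemize}
\item In Theorem~\ref{thm:upper} we prove \eqref{eq:gpd} with $7$ in place of $60$ and with no assumption on the Jacobian. The bound concerns the actions played, allows two arbitrary initial points, and extends to all $\eta<1/(2\ell)$ with a constant depending on $\eta\ell$. The new observation is that Popov's estimate uses only two properties of the actions, and that the gradients have both properties too. No second potential has to be found or analyzed. The complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:upper}.
\item In Theorem~\ref{thm:lower} we reprove the lower bound \cite[Theorem 7]{GPD20}, which shows that the rate is tight. We replace its block matrices by explicit trajectories, and its conformal mappings by differentiation of a polynomial.
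\end{itemize}
The proof of the upper bound cites no outside result. That of the lower bound cites only the Gauss--Lucas theorem.

\subsection{Related work}

\paragraph{Last-iterate upper bounds.}
The auxiliary sequence $w_t$ used below, and Lemma~\ref{lem:energy} as applied to the actions, are essentially due to Popov \cite{Pop80}; see also \cite{HIMM19}. The plan of finding a good iterate and showing that later ones are not much worse appears in \cite{GPDO20,GPD20}.

The closest works, and the simplest earlier proofs we know, are \cite{GTG22,COZ22}. Our quantity $Q_t$ is the unconstrained case of the potential that \cite{COZ22} found by sum-of-squares programming. The potential of \cite[Lemma 3.1]{GTG22}, found by performance estimation, differs from it in one coefficient, and its analysis uses monotonicity and Lipschitz continuity at the same pairs of points as ours. The survey \cite{TD23} treats OG and extragradient in a common framework. Thus the rate, the weaker assumptions and the potential $Q_t$ are all known. Our contribution is to recognize $Q_t$ as Popov's energy evaluated on the gradients, so that the two halves of these proofs become one calculation. We are not aware of an earlier use of this symmetry.

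\paragraph{Lower bounds.}
Arjevani, Shalev-Shwartz and Shamir \cite{ASS16} introduced $p$-SCLIs and their analysis through characteristic polynomials. We use the hard games of \cite{GPD20} and their reduction to the polynomial $q^2+\nu^2r^2$. The idea of handling a perturbed multiple root with the Gauss--Lucas theorem is due to Burke, Lewis and Overton \cite{BLO04}.

\section{Preliminaries}

Norms are Euclidean, and $\MB(v,R)$ is the closed ball of radius $R$ about $v$. Player $k\in\{1,\dots,K\}$ chooses $z^k\in\R^{n_k}$ and has a continuously differentiable cost $f_k$, which depends on the profile $z=(z^1,\dots,z^K)\in\R^n$. We write $z^{-k}$ for the actions of the other players, and set $F(z):=(\nabla_{z^1}f_1(z),\dots,\nabla_{z^K}f_K(z))$.

\paragraph{Monotone games and gap functions.}
The game and the operator $F$ are called \emph{monotone} if $\ip{F(z)-F(z')}{z-z'}\ge0$ for all $z,z'\in\R^n$. Taking $z,z'$ that differ only in block $k$ shows that each $f_k$ is then convex in $z^k$. So the Nash equilibria are the zeros of $F$, and the \emph{gradient gap} $\|F(z)\|$ measures how far $z$ is from being one. A second measure is the following.

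\begin{definition}[Total gap]
For a product $\MZ'=\prod_k\MZ'_k$ of nonempty compact sets, let
\[
\TGap^{\MZ'}(z):=\sum_{k=1}^K\Big(f_k(z)-\min_{u\in\MZ'_k}f_k(u,z^{-k})\Big).
\]
\end{definition}
Convexity of each $f_k$ in $z^k$ gives
\begin{equation}\label{eq:gap}
\TGap^{\MZ'}(z)\le\max_{z'\in\MZ'}\ip{F(z)}{z-z'}\le\|F(z)\|\cdot\max_{z'\in\MZ'}\|z-z'\|.
\end{equation}

\paragraph{The optimistic gradient algorithm.}
If every player runs OG with constant step size $\eta>0$, the profile evolves from arbitrary $z_{-1},z_0\in\R^n$ by
\begin{equation}\tag{OG}\label{eq:og}
z_{t+1}=z_t-2\eta F(z_t)+\eta F(z_{t-1}),\qquad t\ge0.
\end{equation}

\section{Last-iterate rates for OG via an action--gradient symmetry}\label{sec:upper}

\begin{theorem}[Last-iterate convergence of OG]\label{thm:upper}
Let $F:\R^n\to\R^n$ be monotone and $\ell$-Lipschitz. Suppose that $F(z^*)=0$ and $z_{-1},z_0\in\MB(z^*,D)$. If $0<\eta<1/(2\ell)$, then for every $T\ge0$ the iterates of \eqref{eq:og} satisfy
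\[
\|F(z_T)\|\le\frac{6D}{\eta\sqrt{(1-4\eta^2\ell^2)(T+2)}}.
\]
\end{theorem}

For $\eta\le1/(150\ell)$ and $T\ge1$ the right side is less than $7D/(\eta\sqrt T)$, so Theorem~\ref{thm:upper} contains \eqref{eq:gpd}. In the same way, the next corollary contains the bound $180KD^2/(\eta\sqrt T)$ of \cite[Corollary 6]{GPD20}.

\begin{corollary}[Total gap of the last iterate]\label{cor:gap}
Suppose that $F$ in Theorem~\ref{thm:upper} is the operator of a $K$-player game, and let $\MZ'=\prod_k\MB(z_0^k,3D)$. Then
\[
\TGap^{\MZ'}(z_T)\le\frac{54\sqrt K\,D^2}{\eta\sqrt{(1-4\eta^2\ell^2)(T+2)}}.
\]
\end{corollary}

\subsection{Proof overview: one energy for actions and gradients}

For motivation, consider the flow $\dot z=-F(z)$ with $F$ smooth and monotone. The curves $a=z-z^*$ and $a=F(z)$ satisfy the same inequality $\ip{\dot a}{a}\le0$. For the first curve this is monotonicity between $z$ and $z^*$. For the second it is monotonicity between nearby points of the trajectory.

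OG keeps this symmetry exactly. Let $w_t:=z_t+\eta F(z_{t-1})$ and $L:=\eta\ell$. The discrete counterpart of $\ip{\dot a}{a}\le0$ is the pair of inequalities
\begin{equation}\label{eq:pair}
\ip{a_{t+1}-a_t}{b_t}\le0,
\qquad
\|a_{t+1}-b_t\|\le L\,\|b_t-b_{t-1}\|,
\end{equation}
and it holds both for $(a_t,b_t)=(w_t-z^*,\,z_t-z^*)$ and for $(a_t,b_t)=(\eta F(w_t),\,\eta F(z_t))$. When $L<1/2$, these inequalities force the energy $\|a_t\|^2+\|a_t-b_{t-1}\|^2$ to be nonincreasing (Lemma~\ref{lem:energy}). Moreover, at each step the energy of the actions drops by at least a constant times the energy of the gradients. The latter is therefore both nonincreasing and summable, and hence $O(1/T)$. Appendix~\ref{app:A} gives the details.

\section{Lower bound for $p$-SCLIs via the Gauss--Lucas theorem}\label{sec:lower}

The rate above is optimal within the following class of algorithms, which contains OG (with $p=2$).

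\begin{definition}[$p$-SCLI \cite{ASS16,GPD20}]
A \emph{$p$-stationary canonical linear iterative algorithm} is specified by real numbers $\alpha_j,\beta_j$ for $0\le j<p$. Given $F$ and initial points $z_{-p+1},\dots,z_0$, it computes
\begin{equation}\label{eq:scli}
z_t=\sum_{j=0}^{p-1}\big(\alpha_jF(z_{t-p+j})+\beta_jz_{t-p+j}\big),\qquad t\ge1.
\end{equation}
\end{definition}

Let $n$ be even, write $z=(x,y)$ with $x,y\in\R^{n/2}$, and let $\MD_D:=\MB(0,D)\times\MB(0,D)$. Consider zero-sum games with costs $f$ and $-f$, where $f(x,y)=x^\top My+c_1^\top x+c_2^\top y$. Let $\Fbil$ be the set of operators of such games that are $\ell$-Lipschitz and have a unique zero, lying in $\MD_D$.

\begin{theorem}[Lower bound for $p$-SCLIs]\label{thm:lower}
Given $\ell,D>0$ and a $p$-SCLI $\MA$, there exist $c_\MA,T_\MA>0$ with the following property. For each $T\ge T_\MA$, some $F\in\Fbil$ and some initial points in $\MD_D$ give
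\[
\TGap^{\MD_{2D}}(z_T)\ge \frac{c_\MA\,\ell D^2}{\sqrt T}.
\]
\end{theorem}

This contains \cite[Theorem 7]{GPD20}, which asserts the same bound at one of the times $T,\dots,T+p-1$. On the hard games, each root $\lambda$ of a characteristic polynomial yields a trajectory proportional to $\lambda^t$. The main task is thus to find a root that is not far inside the unit circle. The next statement does this, and takes the place of \cite[Proposition 8]{GPD20}.

\begin{proposition}\label{prop:root}
Let $u,v$ be real polynomials such that $u$ is nonconstant, $u(1)=0$ and $\deg v<\deg u$ (allowing $v=0$). Then there is $C>0$ such that, for all sufficiently small $\epsilon>0$, the polynomial $u+\epsilon v$ has a complex root of modulus at least $1-C\epsilon$.
\end{proposition}

A simple root of $u$ moves by only $O(\epsilon)$, and a multiple root can be made simple by differentiating. Both results are proved in Appendix~\ref{app:B}.

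\section{Discussion}

The estimate with which Popov proved the convergence of OG also gives its last-iterate rate, once it is stated for abstract sequences. This accounts for the correction term $\|F(w_t)-F(z_{t-1})\|^2$ in the potentials of \cite{GTG22,COZ22}: it corresponds to the term $\|w_t-z_{t-1}\|^2$ in Popov's energy. It would be interesting to know which other learning algorithms have a similar symmetry, particularly in non-Euclidean geometries.

\begin{thebibliography}{GPDO20}

\bibitem[ASS16]{ASS16}
Y.~Arjevani, S.~Shalev-Shwartz and O.~Shamir.
On lower and upper bounds in smooth and strongly convex optimization.
\emph{Journal of Machine Learning Research} 17, 2016.

\bibitem[BLO04]{BLO04}
J.~V. Burke, A.~S. Lewis and M.~L. Overton.
Variational analysis of the abscissa mapping for polynomials via the Gauss--Lucas theorem.
\emph{Journal of Global Optimization} 28:259--268, 2004.

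\bibitem[COZ22]{COZ22}
Y.~Cai, A.~Oikonomou and W.~Zheng.
Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities.
arXiv:2204.09228, 2022. See also their Finite-time last-iterate convergence for learning in multi-player games, \emph{NeurIPS}, 2022.

\bibitem[GLG22]{GLG22}
E.~Gorbunov, N.~Loizou and G.~Gidel.
Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity.
\emph{AISTATS}, 2022. arXiv:2110.04261.

\bibitem[GPD20]{GPD20}
N.~Golowich, S.~Pattathil and C.~Daskalakis.
Tight last-iterate convergence rates for no-regret learning in multi-player games.
\emph{NeurIPS}, 2020. arXiv:2010.13724.

\bibitem[GPDO20]{GPDO20}
N.~Golowich, S.~Pattathil, C.~Daskalakis and A.~Ozdaglar.
Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems.
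\emph{COLT}, 2020. arXiv:2002.00057.

\bibitem[GTG22]{GTG22}
E.~Gorbunov, A.~Taylor and G.~Gidel.
Last-iterate convergence of optimistic gradient method for monotone variational inequalities.
\emph{NeurIPS}, 2022. arXiv:2205.08446.

\bibitem[HIMM19]{HIMM19}
Y.-G. Hsieh, F.~Iutzeler, J.~Malick and P.~Mertikopoulos.
On the convergence of single-call stochastic extra-gradient methods.
\emph{NeurIPS}, 2019.

\bibitem[Pop80]{Pop80}
L.~D. Popov.
A modification of the Arrow--Hurwicz method for search of saddle points.
\emph{Mathematical Notes} 28:845--848, 1980.

\bibitem[TD23]{TD23}
Q.~Tran-Dinh.
Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments.
arXiv:2303.17192, 2023.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:A}

We use the inequality $\|x\pm y\|^2\le2\|x\|^2+2\|y\|^2$ without further comment.

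\subsection{The energy lemma}\label{app:lemma}

\begin{lemma}\label{lem:energy}
Suppose that sequences $(a_t)_{t\ge0}$ and $(b_t)_{t\ge-1}$ in $\R^n$ satisfy \eqref{eq:pair} for all $t\ge0$. Set
\[
E_t:=\|a_t\|^2+\|a_t-b_{t-1}\|^2,\qquad
\Delta_t:=\|a_t-b_t\|^2+\|a_t-b_{t-1}\|^2.
\]
Then $E_{t+1}\le E_t-(1-4L^2)\Delta_t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Since $\|a\|^2-\|a-b_t\|^2=2\ip{a}{b_t}-\|b_t\|^2$ for every $a$, the two inequalities in \eqref{eq:pair} give, respectively,
\begin{align}
\|a_{t+1}\|^2-\|a_{t+1}-b_t\|^2&\le\|a_t\|^2-\|a_t-b_t\|^2=E_t-\Delta_t,\label{eq:first}\\
2\|a_{t+1}-b_t\|^2&\le2L^2\|b_t-b_{t-1}\|^2\le4L^2\Delta_t.\notag
\end{align}
Add them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The map $G:=\eta F$ is monotone and $L$-Lipschitz, where $L=\eta\ell<1/2$. For $t\ge0$ let $w_t:=z_t+G(z_{t-1})$. Then \eqref{eq:og} gives
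\[
w_{t+1}-w_t=-G(z_t),\qquad w_{t+1}-z_t=G(z_{t-1})-G(z_t).
\]
The \emph{actions} $(a_t,b_t)=(w_t-z^*,\,z_t-z^*)$ satisfy \eqref{eq:pair}, because
\begin{gather*}
\ip{w_{t+1}-w_t}{z_t-z^*}=-\ip{G(z_t)-G(z^*)}{z_t-z^*}\le0,\\
\|w_{t+1}-z_t\|=\|G(z_t)-G(z_{t-1})\|\le L\|z_t-z_{t-1}\|.
\end{gather*}
So do the \emph{gradients} $(a_t,b_t)=(G(w_t),\,G(z_t))$, because
\begin{gather*}
\ip{G(w_{t+1})-G(w_t)}{G(z_t)}=-\ip{G(w_{t+1})-G(w_t)}{w_{t+1}-w_t}\le0,\\
\|G(w_{t+1})-G(z_t)\|\le L\|w_{t+1}-z_t\|=L\|G(z_t)-G(z_{t-1})\|.
\end{gather*}
By Lemma~\ref{lem:energy}, the corresponding energies
\[
P_t:=\|w_t-z^*\|^2+\|w_t-z_{t-1}\|^2,\qquad
Q_t:=\|G(w_t)\|^2+\|G(w_t)-G(z_{t-1})\|^2
\]
are nonincreasing. Using $G(z_{t-1})=w_t-z_t$ and $3L^2\le2$, and then the lemma for the actions, we get
\[
Q_t\le2\|G(z_{t-1})\|^2+3\|G(w_t)-G(z_{t-1})\|^2
\le2\big(\|w_t-z_t\|^2+\|w_t-z_{t-1}\|^2\big)
\le\frac{2(P_t-P_{t+1})}{1-4L^2}.
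\]
Therefore
\[
\eta^2\|F(z_T)\|^2=\|G(z_T)\|^2\le2Q_{T+1}\le\frac2{T+2}\sum_{t=0}^{T+1}Q_t\le\frac{4P_0}{(1-4L^2)(T+2)}.
\]
Finally, $\|w_0-z^*\|\le D+LD\le\frac32D$, so $\|w_0-z_{-1}\|\le\frac52D$ and $P_0\le9D^2$. \qed

\begin{remark}[Extragradient]
The same argument covers the extragradient updates $z_t=w_t-G(w_t)$, $w_{t+1}=w_t-G(z_t)$, for $L<1$. Now $w_{t+1}-z_t=G(w_t)-G(z_t)$, so actions and gradients both satisfy \eqref{eq:pair} with $a_t$ in place of $b_{t-1}$. The inequality in \eqref{eq:first} then gives $\|a_{t+1}\|^2\le\|a_t\|^2-(1-L^2)\|a_t-b_t\|^2$. Hence $\|G(w_t)\|^2$ is nonincreasing and has sum at most $\|w_0-z^*\|^2/(1-L^2)$. This recovers the $O(1/\sqrt T)$ rate of \cite{GPDO20,GLG22}.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:gap}}

We have $\|z_T-z^*\|^2\le2P_{T+1}\le2P_0\le18D^2$. So for every $z'\in\MZ'$,
\[
\|z_T-z'\|\le\|z_T-z^*\|+\|z^*-z_0\|+\|z_0-z'\|\le5D+D+3\sqrt K D\le9\sqrt KD.
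\]
Combine this with \eqref{eq:gap} and Theorem~\ref{thm:upper}. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:lower}}

For $0<\nu\le\ell$ and $\|x^*\|\le D$, let $f(x,y)=\nu\ip{x-x^*}{y}$. Identify $(x,y)$ with $x+iy\in\mathbb C^{n/2}$. The operator of this game is then $F(z)=-i\nu(z-x^*)$, and it belongs to $\Fbil$. Since $\MB(0,2D)$ contains both $\MB(x^*,D)$ and $\MB(0,D)$,
\begin{equation}\label{eq:gaplower}
\TGap^{\MD_{2D}}(z)=\max_{\|y'\|\le2D}f(x,y')-\min_{\|x'\|\le2D}f(x',y)
\ge\nu D\big(\|x-x^*\|+\|y\|\big)\ge\nu D\|z-x^*\|.
\end{equation}
Let $e_1$ be the first coordinate vector, and define
\[
q(\lambda):=\lambda^p-\sum_{j=0}^{p-1}\beta_j\lambda^j,\qquad
r(\lambda):=\sum_{j=0}^{p-1}\alpha_j\lambda^j.
\]

\paragraph{Case 1: $q(1)\ne0$.}
Take $\nu=\ell$ and $x^*=De_1$. A constant sequence $z_t\equiv z$ solves \eqref{eq:scli} exactly when $q(1)z=r(1)F(z)$, that is, when
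\[
z=\theta x^*,\qquad\theta:=\frac{i\ell\, r(1)}{q(1)+i\ell\, r(1)}.
\]
As $q(1)$ and $r(1)$ are real and $q(1)\neq0$, we have $|\theta|<1$, so $z\in\MD_D$. If all initial points equal $z$, then by \eqref{eq:gaplower} the total gap is at least $|1-\theta|\,\ell D^2$ at all times. Take $c_\MA=|1-\theta|$ and $T_\MA=1$.

\paragraph{Case 2: $q(1)=0$.}
Take $\nu=\ell/\sqrt T$ and $x^*=0$. Apply Proposition~\ref{prop:root} with $u=q^2$, $v=r^2$ and $\epsilon=\nu^2$. For all $T$ beyond some $T_\MA\geq 1$, it gives a root $\lambda$ of $q^2+\nu^2r^2=(q+i\nu r)(q-i\nu r)$ with
\[
|\lambda|\ge1-C\ell^2/T\ge1/2.
\]
Replacing $\lambda$ by $\bar\lambda$ if necessary, we may assume that $q(\lambda)+i\nu r(\lambda)=0$. This equation says that $z_t:=2^{-p}D\lambda^te_1$ solves \eqref{eq:scli}. The initial points $z_{-p+1},\dots,z_0$ lie in $\MD_D$ because $|\lambda|\ge1/2$. Using \eqref{eq:gaplower} and the bound $1-s\ge\exp(-2s)$ for $0\le s\le1/2$, we conclude that
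\[
\TGap^{\MD_{2D}}(z_T)\ge2^{-p}\nu D^2\Big(1-\frac{C\ell^2}T\Big)^T\ge2^{-p}\exp(-2C\ell^2)\cdot\frac{\ell D^2}{\sqrt T}.
\]
Take $c_\MA=2^{-p}\exp(-2C\ell^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:root}}

The Gauss--Lucas theorem states that every root of the derivative of a nonconstant complex polynomial lies in the convex hull of the roots of that polynomial.

Let $m\ge1$ be the multiplicity of $1$ as a root of $u$, and let $U,V$ be the $(m-1)$st derivatives of $u,v$. Then $U(1)=0$ and $U'(1)\ne0$. Fix $C>|V(1)/U'(1)|$. As $\epsilon\to0$,
\[
(U+\epsilon V)(1\pm C\epsilon)=\epsilon\big(V(1)\pm CU'(1)\big)+O(\epsilon^2).
\]
For small $\epsilon>0$ these two values have opposite signs, so $U+\epsilon V$ has a real root that is at least $1-C\epsilon$. The polynomial $u+\epsilon v$ has degree at least $m$, so $m-1$ applications of the Gauss--Lucas theorem place this root in the convex hull of the roots of $u+\epsilon v$. One of those roots therefore has real part, and hence modulus, at least $1-C\epsilon$. \qed

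\end{document}
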